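# Differentially-Private Multi-Tier Federated Learning: The Optimal Stationarity Gap up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-tier federated learning (FL), the noise needed for differential privacy (DP) depends on which aggregators are trusted. We determine how closely any private protocol can approach a stationary point of a non-convex loss in such a network. When either the global loss or every record's loss is smooth, we give upper and lower bounds that agree up to absolute constants. The lower bound applies to all interactive protocols, needs only polylogarithmic dimension, and captures the dependence on the trust hierarchy and on polynomially small $\delta$. It persists when one trusted subnetwork holds all but a vanishing fraction of the data. Under device-level smoothness, we improve on noisy gradient descent by letting subnetworks report at different frequencies. A fraction $\phi$ of devices without a trusted parent then costs a factor $\phi$ instead of $\sqrt\phi$, and this is optimal for regular hierarchies of fixed depth with enough data per device.

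**Index Terms.** Federated learning, differential privacy, hierarchical networks, minimax lower bounds.

## I. Introduction

Federated models are often aggregated through several tiers of edge and fog servers, only some of which are trusted. Lin, Chen, Han and Brinton [1] formalized this setting. Their method, M²FDP, adds noise where an update leaves the trusted part of the network. Their main theorem bounds the squared gradient norm by a vanishing term plus a *stationarity gap* that depends on the hierarchy.

An analysis of one method does not tell us how much of this gap is unavoidable. Two features make that question difficult:

- *Unequal subnetworks.* One trusted subnetwork may hold almost all the data or contribute almost all the noise. It can process its own records without restriction.
- *Unrestricted interaction.* A protocol need not exchange gradients. It may inspect entire loss functions and jump to distant models.

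We address two questions:

1. *What is the smallest stationarity gap that a trust hierarchy permits?*
2. *How should subnetworks weight, perturb and schedule their reports to attain it?*

### A. Related Work

Consider $n$ records split evenly among $S$ silos, and model dimension $M$. Put $r=\sqrt{MS\log(1/\delta)}/(\epsilon n)$. Noisy gradient descent attains squared gradient norm $O(r)$. If every record's loss is smooth, the SPIDER estimator [2] improves this to $\tilde O(r^{4/3})$. This was shown with a trusted curator in [3]–[5], and without one by Lowy, Ghafelebashi and Razaviyayn [6]. The lower bounds in [3], [6] have order $r^2$. We know of no published lower bound closing this gap. A single curator can improve on $r^{4/3}$ in some regimes [7].

Theorem 1 of [1] cannot hold as printed. Its step sizes sum to at most $2/(\beta\sqrt T)$. With all nodes trusted and a fixed local training interval, the model's displacement therefore tends to zero. The left side of that theorem tends to the initial squared gradient norm, while the right side tends to zero. We keep the system model of [1] and do not use its analysis.

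Our lower bound draws on embeddings of local search in smooth functions [8], additively shared local search [9], and the Hellinger cut-and-paste inequality [10]. It also uses Fisher information under privacy constraints [11], [12], group privacy to obtain $\log(1/\delta)$ [13], and approximate max-information [14]. On the algorithmic side, reuse of stale gradients appears in [15], and random half-space releases in [16].

### B. Outline and Summary of Contributions

- We give a private training method for arbitrary trust hierarchies (Secs. II and III).
- We characterize the optimal gap up to absolute constants, including hierarchies with a dominant subnetwork (Theorem 1). In particular, we close the gap between $r^{4/3}$ and $r^2$ already for two silos (Corollary 1).
- Under the device-level smoothness assumed in [1], we obtain a better dependence on the hierarchy than noisy gradient descent. For regular hierarchies we match it within a factor of order the number of tiers (Theorem 2).

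The main new proof devices are a multi-scale landscape that loses no logarithmic factor, and a decoy argument that charges a protocol for every step through it. We do not settle the case of a single trusted subnetwork, which is central DP.

## II. Preliminaries and System Model

Throughout, $c,C>0$ are absolute constants, $0<\epsilon\le1$, $0\le\delta\le1/e$, and $\Lambda=\log(1/\delta)\in[1,\infty]$.

### A. Differential Privacy

**Definition 1.** A random output $\Pi$ is $(\epsilon,\delta)$-DP if $\Pr_{\mathcal D}[\Pi\in E]\le e^\epsilon\Pr_{\mathcal D'}[\Pi\in E]+\delta$ for all events $E$ and all datasets differing in one record.

### B. Multi-Tier Network System Model

**System architecture.** Devices are the leaves of a tree with $L$ tiers below an untrusted cloud. As in [1], a trusted aggregator has no untrusted aggregator below it. A *subnetwork* is a maximal trusted subtree, or a device whose parent is untrusted. Subnetwork $g\in[S]$ has $n_g$ records.

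**Threat model.** Everything that leaves a subnetwork is public. A *protocol* is a finite sequence of public messages ending in a model $\hat w$. Earlier messages determine who speaks next. Each speaker may use its own data, its private randomness and unlimited computation. A protocol is *private* if its transcript $\Pi$ is $(\epsilon,\delta)$-DP.

Messages are bit strings of arbitrary length. The real-valued reports below may be rounded as finely as desired.

### C. Machine Learning Model

The objective is $F(w)=\sum_{i=1}^n a_if_i(w)$ on $\mathbb R^M$, with public weights $a_i>0$ summing to one. Let $\omega_g$ be the total weight of subnetwork $g$, and set
$$\varpi=1-\max_g\omega_g .$$
The weights in [1] come from uniform averaging at each node. For them, $S\ge2$ implies $\varpi\ge1/2$, since each subnetwork lies strictly below a node with at least two children.

## III. Proposed Methodology

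### A. Model Training Timescales

We use two schedules.

**Epoch schedule.** Subnetwork $g$ caps its weights at a level $c_g$. In the first round of each epoch, it reports $\sum_{i\in g}\min(a_i,c_g)\nabla f_i(w_t)$. In the other rounds, it reports the change in this sum since the preceding round. The gradient estimate $\hat g_t$ is the sum of all noisy reports so far in the epoch.

**Multi-rate schedule.** Subnetwork $g$ reports $\sum_{i\in g}a_i\nabla f_i(w_t)$ in round 1 and every $p_g$ rounds afterwards. The estimate $\hat g_t$ is the sum of the latest noisy reports.

### B. Training and Aggregations

Starting at $w_1=0$, the method runs for $\mathsf T$ rounds:

1. Scheduled subnetworks aggregate internally and privatize the result. Untrusted nodes add the reports.
2. The cloud broadcasts $w_{t+1}=w_t-\gamma\hat g_t/\|\hat g_t\|$, with $0/0=0$.

The output is uniform among the iterates for which $\|\hat g_t\|$ is at most twice its average over the rounds.

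### C. DP Mechanisms

**Proposition 1.** Let subnetwork $g$ answer adaptive queries $\sum_{i\in g}a_i'q_{t,i}$, where $0\le a_i'\le c_g$, the vector $q_{t,i}$ depends only on record $i$ and the public past, and $\|q_{t,i}\|\le G_t$. Fix the bounds $G_t$ and shares $\rho_t>0$ in advance, with $\sum_t\rho_t\le1$. For each of the three choices
$$\lambda_t=\Lambda,\qquad \lambda_t=\max(1,\epsilon n_g),\qquad \lambda_t=M/\rho_t,$$
provided it is finite, there is an $(\epsilon,\delta)$-DP mechanism whose answers are unbiased given the past and have mean squared error at most $CM\lambda_tc_g^2G_t^2/(\epsilon^2\rho_t)$.

The mechanisms are given in Appendix E.

## IV. Convergence Analysis

### A. Analysis Assumptions and Quantities

**Assumption 1.** Every loss satisfies $\|\nabla f_i\|\le G$, and $F(0)-\inf F\le\Delta$. One of the following also holds:

- **(glob)** $F$ is $\beta$-smooth.
- **(dev)** Each device's average loss is $\beta$-smooth, as in [1].
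- **(rec)** Each $f_i$ is $\beta$-smooth.

Privacy is required on all datasets satisfying the conditions on individual records. For each class, $\mathcal R$ is the infimum over private protocols of the worst-case value of $\mathbb E\|\nabla F(\hat w)\|^2$.

The lower bounds use one more assumption.

**Assumption 2.** We have $S\ge2$, $M\ge C\log^2n$ and $\delta\le n^{-C}$. In each subnetwork, the $\min\{n_g,\lceil\Lambda/\epsilon\rceil\}$ largest weights are within a factor two of each other.

The weight condition holds for equal weights. It also holds in the model of [1] whenever each device has at least $\Lambda/\epsilon$ records.

Let $W_g(m)$ be the sum of the $m$ largest weights in subnetwork $g$, interpolated linearly and constant for $m\ge n_g$. For $Q\ge1$, define
$$\Lambda_g(Q)=\min\{\Lambda,\ Q,\ \max(1,\epsilon n_g)\},$$
$$\mathcal E(Q)=\max\Big\{\sum_gW_g(m_g):\ m\ge0,\ \sum_g\frac{\epsilon^2m_g^2}{\Lambda_g(Q)}\le Q\Big\}.\tag{1}$$
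Write $\mathcal E_U$ for the same maximum with $m$ supported on a family $U$ of subnetworks. These functions are nondecreasing, at most one, and constant for $Q\ge n^2$. Rescaling $m$ and using concavity of $W_g$ gives
$$\mathcal E_U(xQ)\le x\,\mathcal E_U(Q)\qquad(x\ge1).\tag{2}$$

Finally, set
$$H_{\rm glob}(\alpha)=\max\Big\{1,\frac{\Delta\beta}{\alpha^2}\Big\},\qquad H_{\rm rec}(\alpha)=\max\Big\{1,\frac{\Delta\beta}{G\alpha}\Big\}.$$
For either class, let $\alpha_*\in(0,G]$ be the unique solution of
$$\alpha_*=G\,\mathcal E\big(MH(\alpha_*)\big).\tag{3}$$

### B. General Convergence Behavior

**Theorem 1 (Optimal stationarity gap).** Consider (glob) or (rec).

(a) $\mathcal R\le C\min\{\alpha_*^2,\Delta\beta\}$, provided that $\delta\ge e^{-M}$ in the case (rec).

(b) Under Assumption 2,
$$\mathcal R\ge c\min\{\alpha_*^2,\ \Delta\beta,\ \alpha_0^2\},\qquad \alpha_0=\frac{G\varpi}{\log^3\big(e+\Delta\beta/(G\varpi)^2\big)}.$$

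The bounds agree whenever $\alpha_*=O(\alpha_0)$. This is automatic for the weights of [1] if $\Delta\beta\le G^2$. No balance between the subnetworks' noise levels is needed. Solving (3) gives the following cases.

**Corollary 1.** Let $G=\beta=\Delta=1$ and $a_i=1/n$. Suppose Assumption 2 holds, and take $\delta\ge e^{-M}$ in statements about (rec).

(i) For $S\le\epsilon n$ subnetworks of equal size,
$$\mathcal R_{\rm glob}\asymp\min\Big\{1,\ \frac{\sqrt{MS\Lambda}}{\epsilon n},\ \sqrt{\frac M{\epsilon n}},\ \Big(\frac{M\sqrt S}{\epsilon n}\Big)^{2/3}\Big\},$$
$$\mathcal R_{\rm rec}\asymp\min\Big\{1,\ \frac{MS\Lambda}{\epsilon^2n^2},\ \frac M{\epsilon n}\Big\}^{2/3}.$$

(ii) For two subnetworks of any sizes, let $\Lambda\le M$ and $r=\sqrt{M\Lambda}/(\epsilon n)\le1$. Then $\mathcal R_{\rm glob}\asymp r$ and $\mathcal R_{\rm rec}\asymp r^{4/3}$, provided that $\varpi\ge\alpha_*\log^3(e/\alpha_*)$ for the respective class.

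Some condition on $\varpi$ is necessary. In (ii), gradient flow shows that the ball of radius $n$ contains a point with $\|\nabla F\|\le1/n$. The larger subnetwork can run the exponential mechanism on a $1/n$-net of this ball, scoring points by the norm of its own gradient. This gives gradient norm $O(\varpi+M\log n/(\epsilon n))$. When the second term is much smaller than $\alpha_*$, the threshold in (ii) is therefore correct up to its logarithmic factor.

Device-level smoothness permits a further gain, because a light subnetwork's contribution to the gradient changes slowly.

**Theorem 2 (Device-level smoothness).** Let $\bar a_g$ be the largest weight in subnetwork $g$.

(a) For every hierarchy and $\delta>0$,
$$\mathcal R_{\rm dev}\le C\,\frac{G\sqrt{\Delta\beta M\Lambda}}{\epsilon}\sum_g\bar a_g\sqrt{\omega_g}+C\,\frac{G^2M\Lambda}{\epsilon^2}\sum_g\bar a_g^2 .$$

(b) Suppose there are $N$ devices with $D$ equally weighted records each, and every tier-$l$ node covers $k_l$ devices. Let $\phi_l$ be the fraction of devices whose subnetwork is rooted at tier $l$. If $G=\beta=\Delta=1$, Assumption 2 holds, $\Lambda\le M$, and $\epsilon D\ge N\sqrt{M\Lambda}$, then
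$$\frac cL\,\mathcal G\le\mathcal R_{\rm dev}\le C\mathcal G,\qquad \mathcal G=\frac{\sqrt{M\Lambda}}{\epsilon D\sqrt N}\sum_{l=1}^L\frac{\phi_l}{\sqrt{k_l}} .$$

The usual bound for noisy gradient descent has $(\sum_l\phi_l/k_l)^{1/2}$ in place of the last sum. That quantity is never smaller. If a fraction $\phi$ of devices has no trusted parent and the rest form large subnetworks, it is about $\sqrt\phi$, whereas our sum is about $\phi$.

### C. Proof Sketch and Key Intermediate Results

Both upper bounds follow from one estimate.

**Lemma 1.** Let $F$ be $\beta$-smooth. If $\gamma\le\alpha/\beta$, $\gamma\mathsf T\ge\Delta/\alpha$, and $\mathbb E\|\hat g_t-\nabla F(w_t)\|^2\le V$ for all $t$, then $\mathbb E\|\nabla F(\hat w)\|^2\le C(\alpha^2+V)$.

The lower bounds follow by rescaling one construction.

**Proposition 2.** Under Assumption 2, fix a nonempty family $U$ and $H\ge1$. There are a number $\mu\ge c\,\mathcal E_U(MH)$, a set of *informative* records, and random losses $\Phi_i$ with
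$$\|\nabla\Phi_i\|\le C\Big(\frac{\log^3(2H)}\varpi+\frac1\mu\Big),\qquad \|\nabla^2\Phi_i\|\le C\Big(\frac1\varpi+\frac{\mathbf 1\{i\text{ informative}\}}\mu\Big),\tag{4}$$
such that the following holds for every private protocol. With probability at least $1/2$, the function $\bar\Phi=\sum_ia_i\Phi_i$ is $C$-smooth, $\bar\Phi(0)-\inf\bar\Phi\le CH$, and $\|\nabla\bar\Phi(\hat w)\|\ge c$.

We split the subnetworks into sides $\mathsf A$ and $\mathsf B$. Their losses sum to a valley through a secret sequence of addresses, and the gradient is small only at its end. Cancelling masks hide the valley from each side.

At each address, $\mathsf A$ holds a weak signal about two Gaussian *hints*. One hint equals a *witness* in a long list held by $\mathsf B$, and the label of that witness is the next address. The other hint is a decoy.

Until one hint has been substantially revealed, the protocol cannot tell them apart. It therefore reveals the decoy with constant probability. The decoys are independent of everything held by $\mathsf B$, so their information costs add.

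## V. Conclusion and Future Work

We determined the optimal stationarity gap of private multi-tier FL up to absolute constants for two smoothness classes. We also showed that subnetwork-specific reporting frequencies improve the gap under device-level smoothness.

Our results leave open the central case, the factor $L$ in Theorem 2, and $\delta$ close to $1/n$; the exponent in Assumption 2 is large. For (rec), we do not claim a matching upper bound when $\delta<e^{-M}$.

## Appendix

### A. Preliminaries and Outline

We use the following standard facts.

**Fact 1.** Let $Z$ be standard Gaussian in $\mathbb R^d$.

- *Poincaré:* $\mathbb E\|f(Z)-\mathbb Ef(Z)\|^2\le\mathbb E\|\nabla f(Z)\|^2$ for Hilbert-valued $f$, with the Hilbert–Schmidt norm on the right.
- *Log-Sobolev:* $I(Z;\Pi)\le\frac12\mathbb E\|\nabla_Z\log\Pr(\Pi\mid Z)\|^2$.
- *Hypercontractivity:* $\mathbb E[f(Z)g(Z')]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for a $\rho$-correlated copy $Z'$.
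- *Tails:* $\Pr(\|Z\|^2>4d)\le e^{-d/2}$ and $\Pr(\|Z\|^2<d/2)\le e^{-d/16}$. Every ball of radius $0.2\sqrt d$ has mass at most $e^{-d}$.

**Fact 2.** The probability of a transcript prefix is a product of factors, one per speaker. Independent inputs therefore remain independent given the prefix, and each message changes only its sender's posterior.

For two sides with inputs $a,b$, let $\mathbf p(a;b)$ be the vector of square roots of transcript probabilities. Euclidean distance between these vectors bounds total variation, and by [10],
$$\|\mathbf p(a';b)-\mathbf p(a;b)\|\le\sqrt2\,\|\mathbf p(a';b')-\mathbf p(a;b)\|.\tag{5}$$

**Fact 3.** If $P'(E)\le e^{-\kappa}$, then $\mathrm{KL}(P\|P')\ge\kappa P(E)-1$.

Appendix B proves the theorems, Appendix C proves Proposition 2, Appendix D proves the lemmas, and Appendix E proves Proposition 1.

### B. Proofs of Theorems 1 and 2

**Proof of Theorem 1(a).** Since $\|\nabla F(0)\|^2\le2\Delta\beta$, it suffices to attain $C\alpha^2$ for $\alpha=\alpha_*$. Put $H=H(\alpha)$ and $Q=MH$.

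We have $W_g(m)=\min_{0\le x\le1}\{mx+\sum_{i\in g}(a_i-x)_+\}$. Applying the minimax theorem to (1) gives caps $c_g$ such that
$$\sum_g\sum_{i\in g}(a_i-c_g)_++\frac1\epsilon\Big(Q\sum_g\Lambda_g(Q)c_g^2\Big)^{1/2}=\mathcal E(Q)=\frac\alpha G.\tag{6}$$

Take $\gamma=\alpha/\beta$ and $E=\lceil H\rceil$ epochs. Their length is $p=1$ for (glob) and $p=\lceil G/\alpha\rceil$ for (rec). Then $\gamma Ep\ge\Delta/\alpha$.

The first round of an epoch has $G_t=G$ and share $1/(2E)$. Each other round has $G_t=\alpha$ and share $1/(2Ep)$. Each subnetwork can choose a mechanism with $\lambda_t\le4\Lambda_g(Q)$. For (glob), this uses $M/\rho_t\le4Q$. For (rec), it uses $\Lambda\le M\le Q$.

The report errors are orthogonal, so their total variance in an epoch is at most
$$\frac{CM}{\epsilon^2}\sum_g\Lambda_g(Q)c_g^2\,(EG^2+Ep^2\alpha^2)\le C\alpha^2 .$$
By (6), capping adds bias at most $\alpha$. Apply Lemma 1. ∎

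**Proof of Theorem 2(a).** Put $\Sigma=\sum_g\bar a_g\sqrt{\omega_g}$ and $\alpha^2=G\Sigma\sqrt{\Delta\beta M\Lambda}/\epsilon$. Choose
$$r_g=\frac{\alpha\bar a_g}{\beta\Sigma\sqrt{\omega_g}},\qquad\gamma=\min_gr_g,\qquad p_g=\lceil r_g/\gamma\rceil,\qquad\mathsf T=\lceil\Delta/(\alpha\gamma)\rceil .$$
Then $\beta\sum_g\omega_gr_g=\alpha$. Hence $\gamma\le\alpha/\beta$, and staleness contributes error at most $\alpha$.

Subnetwork $g$ reports at most $1+\Delta/(\alpha r_g)$ times. With equal shares and $\lambda_t=\Lambda$, the total variance is at most
$$\frac{CG^2M\Lambda}{\epsilon^2}\Big(\sum_g\bar a_g^2+\frac{\Delta\beta\Sigma^2}{\alpha^2}\Big).$$
Apply Lemma 1. ∎

**Proof of Theorem 1(b).** Let $\alpha=\min\{\alpha_*,\sqrt{\Delta\beta},\alpha_0\}$ and $H=H(\alpha)$. Then $\alpha\le G\mathcal E(MH)$.

Put $x=G\varpi/\alpha$. We have $H\le x^2\Delta\beta/(G\varpi)^2$, so $\alpha\le\alpha_0$ gives $\log^3(2H)\le Cx$.

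Apply Proposition 2 to all subnetworks and set
$$f_i(w)=c'\alpha\lambda\,\Phi_i(w/\lambda),\tag{7}$$
where $c'$ is a small constant. By (4), these losses are $G$-Lipschitz.

For (glob), take $\lambda=\alpha/\beta$. For (rec) with $G\alpha\le\Delta\beta$, take $\lambda=G/\beta$. In both cases $\alpha\lambda H=\Delta$. On the event in Proposition 2, the dataset lies in the required class and $\|\nabla F(\hat w)\|\ge c\alpha$.

In the remaining (rec) case, $H=1$. Use (7) with $\lambda=\alpha/\beta$ and the convex instance at the end of Appendix C, whose individual losses are 1-smooth. ∎

**Proof of Theorem 2(b).** The upper bound is part (a). The condition on $D$ makes its second term $O(\mathcal G)$.

For the lower bound, choose $l$ maximizing $\phi_l/\sqrt{k_l}$. Let $U$ consist of the subnetworks rooted at tier $l$, and write $\phi=\phi_l\ge1/N$. Set
$$\alpha^2=\frac{\sqrt{M\Lambda}}{\epsilon D}\frac{\phi}{\sqrt{Nk_l}}\ge\frac{\mathcal G}L,\qquad H=\frac\phi{\alpha^2},\qquad\lambda=\frac\alpha\phi .$$
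The hypotheses give $\Lambda/(\epsilon D)\le\alpha/\phi\le1$. They also give $H\ge1$ and $\mathcal E_U(MH)=\alpha$.

In Appendix C, symmetry lets us take all $m_g$ equal on $U$ and spread each subnetwork's informative records evenly over its devices. By Lemma 3, the informative fraction on any device is at most
$$\frac{m_g+B_g}{n_g}+\frac1D\le\frac{4\mu}\phi+\frac{3\Lambda}{\epsilon D}\le\frac{C\mu}\phi .$$
Since $\varpi\ge1/2$, (4) shows that each device's average of the $\Phi_i$ is $C/\phi$-smooth.

After the scaling (7), device losses are 1-smooth. Record losses are 1-Lipschitz because $\alpha\log^3(2/\alpha^2)\le C$. Finally, $\alpha\lambda H=1$, so Proposition 2 gives $\mathcal R_{\rm dev}\ge c\alpha^2$. ∎

### C. Proof of Proposition 2

Below, $n$ serves only as an upper bound on the number of records. By enlarging $C$ in Assumption 2, we may assume that it exceeds any fixed constant. Set
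$$d=\min\{\lfloor M/4\rfloor,n^2\},\qquad\kappa=d/400,\qquad K=n^{18},\qquad K'=\lceil e^{4\kappa}\rceil\ge K .$$
Fix unit vectors $u_1,\dots,u_K\in\mathbb R^{d_0}$ at pairwise distance at least one. Here $d_0$ is a large constant multiple of $\log n$.

#### 1) The schedule

Let $\ell_j$ be the least power of two that is at least $(j+1)^22^j$. Then $2\le\ell_j/\ell_{j-1}\le8$. Let $J\ge1$ be minimal with $\ell_J\ge\min(H,n^2)$.

Take an auxiliary tree with its root at level $J$, its leaves at level 0, and $\ell_j/\ell_{j-1}$ children per level-$j$ node. Number the visits of a closed depth-first tour by $t=0,\dots,T$. Visit $t$ has level $j_t$ and width $R_t=2^{j_t}$. If it returns to a node last visited at $p$, put $\mathcal P_t=\{t-1,p\}$. Otherwise put $\mathcal P_t=\{t-1\}$.

Let $s_{-1}=0$, $s_t=s_{t-1}+R_t$, and $I_t=[s_{t-1},s_t]$. A node first visited at $t$ has *entry time* $s_{t-1}$. The intervals spent in a level-$j$ subtree, including the step that leaves it, have total length at most $3\sum_{i\le j}2^i\ell_j/\ell_i\le5\ell_j$. In particular,
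$$\ell_J\le T\le s_T\le5\ell_J\le40\min(H,n^2).$$

At visit $t$, let $e_0<\dots<e_m$ be the entry times on the path from the root to the current node. Let $k_0,\dots,k_m=t$ be the latest visits to these nodes. Define $h^t_{k_i}(s)=e_{i+1}-e_i$, with $e_{m+1}=s$, and let all other $h_k^t$ vanish. For $t=-1$, use only $h^{-1}_{-1}(s)=s$.

Fix a smooth nondecreasing $\chi$ equal to 0 below $1/3$ and 1 above $2/3$. On $I_t$, put
$$h_k=(1-\chi_t)h_k^{t-1}+\chi_th_k^t,\qquad\chi_t=\chi\big((s-s_{t-1})/R_t\big).$$
For $s\le0$, keep $h_{-1}=s$. For $s\ge s_T$, continue $h_T$ with derivative $1-\chi((s-s_T)/R_T)$. All other $h_k$ vanish in these ranges. The resulting functions are smooth and have the following properties.

- **(S1)** $\sum_kh_k=s$ for $s\le s_T$. For $k\ge0$, we have $h_k\ge0$ and $|h_k^{(m)}|\le C\ell_{j_k}/R_k^m$ for $m=0,1,2$.
- **(S2)** Only $h_{t-1}$ varies on the first third of $I_t$, and only $h_t$ on the last third. The varying $h_k$ is at least $R_k/2$ if $k\ge0$.
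- **(S3)** On the middle third, only indices in $\mathcal P_t\cup\{t\}$ vary. In a returning step, $h_p'\le0$.
- **(S4)** The indices $k\ge0$ with $h_k\not\equiv0$ on $I_t$ have distinct levels, except for $p$ and $t$. These two are consecutive visits to their level.

#### 2) The landscape

The model consists of a clock $s$, two registers $y^0,y^1\in\mathbb R^d$, and two registers in $\mathbb R^{d_0}$ per level. This uses at most $M$ coordinates. Visits to a level use its two registers alternately. Let $z_t$ be the register of visit $t$ divided by $R_t$, and let $y_t^b=y^b/R_t$.

Fix a smooth, radially nonincreasing $\psi$ equal to 1 within radius $0.1$ and 0 outside radius $0.2$. Choose it so that $\|\nabla\psi\|\ge1$ wherever $1/4\le\psi\le3/4$. Define
$$\Psi(x)=\psi(x/2),\qquad V_u(x)=\psi(x/40)\big(\tfrac12\|x\|^2-\langle u,x\rangle-50\big).$$
Let $\zeta_t(s)\in[0,1]$ be a fixed smooth bump rescaled to $I_t$, supported in its interior and equal to 1 on its middle third. Let $P=0.01\sum_x\sqrt{1+\|x\|^2}$, summed over the unnormalized registers.

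Put $v_0=1$. For $t\ge1$, draw $v_t\in[K]$, $b_t\in\{0,1\}$ and $q_t\in[K']$ independently and uniformly. For all $t\ge1$, $v\in[K]$, $b\in\{0,1\}$ and $q\in[K']$, draw independent standard Gaussian hints $\theta^b_{t,v}$ and witnesses $\eta^b_{t,v,q}$ in $\mathbb R^d$. A bar denotes division by $\sqrt d$.

For every $t\ge1$, *plant witness $t$* by setting
$$\eta^{b_t}_{t,v_t,q_t}:=\theta^{b_t}_{t,v_{t-1}}.$$
The hint $\theta^{1-b_t}_{t,v_{t-1}}$ is *decoy $t$*.

With $\psi_k=\psi(z_k-u_{v_k})$ and $\psi_{-1}=1$, define
$$\Phi=P+C_3\Big(s-2\sum_{k=-1}^Th_k\psi_k\Big)+\zeta_0R_0V_{u_1}(z_0)+\sum_{t=1}^T\zeta_tR_t\big(C_2\mathrm{Back}_t+C_1\mathrm{Hint}_t+\mathrm{Wit}_t\big),$$
where
$$\begin{aligned}
\mathrm{Back}_t&=\Psi(z_t-u_{v_t})\sum_{k\in\mathcal P_t}V_{u_{v_k}}(z_k),\\
\mathrm{Hint}_t&=\sum_{v,b}\Psi(z_{t-1}-u_v)\,V_{\bar\theta^b_{t,v}}(y^b_t),\\
\mathrm{Wit}_t&=\sum_{v,b,q}\Psi(y_t^b-\bar\eta^b_{t,v,q})\,V_{u_v}(z_t).
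\end{aligned}$$
Call a model *successful* if $\|z_T-u_{v_T}\|\le0.2$.

**Lemma 2.** Suppose the barred hints and witnesses have norm at most 2 and pairwise distance at least 1, apart from planted pairs. For suitable absolute constants $1\ll C_1\ll C_2\ll C_3$, every model with $\|\nabla\Phi\|\le0.004$ is successful.

#### 3) The records

Greedily split the subnetworks into two sides of weight at least $\varpi/2$ each. Let $Q_0=c_1dT\ge1$, with $c_1$ a small constant chosen below. Take a maximizer $m$ for $\mathcal E_U(Q_0)$ with $m_g\le n_g$. Let $\mathsf A$ be a side carrying at least half its value, and let $\mathsf B$ be the other side.

For $g\in U\cap\mathsf A$, write $\Lambda_g=\Lambda_g(Q_0)$ and set
$$B_g=\min\{n_g,\lceil\Lambda_g/(2\epsilon)\rceil\},\quad \nu_g=\max\{1,\lfloor m_g/B_g\rfloor\},\quad\tau_g=\min\{1,m_g/B_g\}.$$
The $\nu_gB_g$ heaviest records of $g$ are informative. Divide them into $\nu_g$ *blocks* of size $B_g$. Put $\mu=\sum_g\tau_gW_g(\nu_gB_g)$ and $\epsilon_g=\epsilon B_g$.

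**Lemma 3.** We have $\mu\ge\mathcal E_U(Q_0)/4$ and $\sum_g(\tau_g\nu_g)^2\min(\epsilon_g,\epsilon_g^2)\le2Q_0$. The vector of block weights has Euclidean norm at most $12\mu$.

By (2) and the constancy of $\mathcal E_U$ beyond $n^2$, it follows that $\mu\ge c\,\mathcal E_U(MH)$.

For a table with entries $x_{t,v}=(x^\circ_{t,v},(x^k_{t,v})_{k\in\mathcal P_t})$, where $x^\circ_{t,v}\in\mathbb R$ and $x^k_{t,v}\in\mathbb R^{d_0}$, define
$$\Xi[x]=\sum_{t\ge1,v}\Big[-2C_3x^\circ_{t,v}h_t\psi(z_t-u_v)+C_2\zeta_tR_t\Psi(z_t-u_v)\sum_{k\in\mathcal P_t}\big(x^\circ_{t,v}V_0+V_{x^k_{t,v}}-V_0\big)(z_k)\Big].$$
This is linear in $x$. Let $x^*_{t,v_t}=(1,(u_{v_k})_{k\in\mathcal P_t})$, with all other entries zero. Inserting this entry is *planting address $t$*. We can now write
$$\Phi=\Phi^{\rm pub}+\Xi[x^*]+\Phi^{\rm hint}[\theta]+\Phi^{\rm wit}[\eta].$$
Here $\Phi^{\rm pub}$ is deterministic, $\Phi^{\rm hint}$ is the part of the hint terms linear in $\theta$, and $\Phi^{\rm wit}$ collects the witness terms.

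Draw a standard Gaussian mask table $r$. Put $\Gamma=\sqrt{\log n}$, and let $\sigma$ be a small constant. Every $\Phi_i$ contains $\Phi^{\rm pub}$. We add the following terms, in which all the $\xi$'s are independent standard Gaussian tables.

- For $i\in\mathsf A$, add $\Xi[x^*+(r+\xi_i/n)/\Gamma]/\omega_{\mathsf A}$.
- For $i\in\mathsf B$, add $\big(\Phi^{\rm wit}[\eta+\xi_i'/n]-\Xi[(r+\xi_i/n)/\Gamma]\big)/\omega_{\mathsf B}$.
- For informative $i\in g$, also add $\Phi^{\rm hint}[\tau_g\theta+\sigma\xi]/\mu$, with one $\xi$ shared by its block.

By Fact 1 and a union bound, an event of probability at least $0.95$ has two properties. The hypothesis of Lemma 2 holds. Also, every Gaussian entry, including those of the standardized weighted sum of block noises, has norm at most twice the square root of its dimension.

On this event, mask entries divided by $\Gamma$ have bounded norm. For fixed $t$, gates centered at different addresses have disjoint supports. The same holds for witness gates with fixed $t,b$.

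The terms containing $\zeta_t$ therefore have bounded first and second derivatives. By (S1) and (S4), the terms containing $h_k$ have gradient at most $C\sum_{j\le J}\ell_j/2^j\le CJ^3$ and Hessian at most $C\sum_j\ell_j/4^j\le C$. This proves (4) on the event. To make (4) hold always, replace any record violating it by the zero loss.

In the weighted sum, the masks cancel. Lemma 3 shows that each barred hint is perturbed by at most $24\sigma$. On the same event, $\bar\Phi$ is thus $C$-smooth, and
$$\sup\|\nabla\bar\Phi-\nabla\Phi\|\le C\sigma+CJ^3/n\le0.002.\tag{8}$$
Moreover, $\bar\Phi(0)\le CJ$ and $\bar\Phi\ge-Cs_T$, so the initial gap is at most $CH$.

#### 4) The information cost

The *parameters* of $\mathsf A$ are $(r+\Gamma x^*,\theta)$, and those of $\mathsf B$ are $(r,\eta)$. Given the parameters, the subnetworks have independent data. For a collection $Z$ of coordinates of $(r,\theta,\eta)$, let
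$$\mathcal J(Z)=\mathbb E\|\nabla_Z\log\Pr(\Pi\mid\text{parameters})\|^2=4\|\nabla_Z\mathbf p\|^2 .$$

**Lemma 4.** The following hold at every parameter value.

(a) Any collection $Z$ of at most $n^5$ hint coordinates has $\mathcal J(Z)\le8Q_0/\sigma^2+1$.

(b) For $K$ or more disjoint collections of at most $n^2$ coordinates each, the average of $\mathcal J$ is at most $n^{-12}$.

**Lemma 5.** If everything except witness $t$ is planted, the output is successful with probability at most $0.01$.

**Lemma 6.** Suppose the output is successful with probability at least $0.45$ when everything is planted. Then, for each $t$, the mutual information between decoy $t$ and $\Pi$, given the indices and all other parameters, is at least $\kappa/6-1$.

Suppose the success probability were at least $0.45$. Sum Lemma 6 over $t$, and apply log-Sobolev and Lemma 4(a) to the decoys. This gives
$$T(d/2400-1)\le4c_1dT/\sigma^2+1,$$
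which is false for small $c_1$.

With probability at least $1/2$, therefore, the output is unsuccessful and the event of probability $0.95$ holds. Lemma 2 and (8) then give $\|\nabla\bar\Phi(\hat w)\|\ge0.002$. ∎

**The convex instance.** Use $Q_0=c_1d$, a single hint $\theta\in\mathbb R^d$, and the blocks above. Let $\Upsilon$ be the Huber function with $\Upsilon(0)=0$ whose gradient is projection onto the ball of radius 4. Give every record the loss $\Upsilon$. From informative records subtract $\langle\tau_g\theta+\sigma\xi,w\rangle/(\mu\sqrt d)$, omitting this term if $\|\tau_g\theta+\sigma\xi\|>3\sqrt d$.

All losses are 1-smooth and $C/\mu$-Lipschitz. With probability at least $0.95$, their weighted sum is $\Upsilon(w)-\langle\tilde\theta,w\rangle$, with $\|\tilde\theta-\bar\theta\|\le0.1$ and $\|\bar\theta\|\le2$. Its initial gap is then at most 3.

Gradient norm at most $0.1$ implies $\|\nabla\Upsilon(\hat w)-\bar\theta\|\le0.2$. If this had probability at least $0.45$, Facts 1 and 3 would give $I(\theta;\Pi)\ge0.45d-1$. For small $c_1$, this contradicts log-Sobolev and Lemma 4(a).

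### D. Proofs of Lemmas

**Proof of Lemma 1.** Put $e_t=\hat g_t-\nabla F(w_t)$. Smoothness gives
$$F(w_{t+1})\le F(w_t)-\gamma\|\hat g_t\|+\gamma\|e_t\|+\beta\gamma^2/2 .$$
Hence $\operatorname{avg}_t\|\hat g_t\|\le3\alpha/2+\operatorname{avg}_t\|e_t\|$. The selected $\|\hat g_t\|$ is at most twice this bound. At least half the iterates are eligible, so the selected error has second moment at most $2V$. ∎

**Proof of Lemma 2.** Let $\|u\|\le2$, so that $V_u\le0$. Suppose a normalized register has value $x$ with $\|x-u\|>0.1$. Differentiate in the unit direction of $x-u$.

- The derivative of $V_u$ is at least $0.1$ if $\|x\|\le4$, and is nonnegative otherwise.
- The derivatives of $-\psi(x-u)$ and $-\Psi(x-u)$ are nonnegative.
- The derivative of $P$ in the unnormalized register is at least $-0.01$. It is at least $0.008$ if $\|x\|>4$, and all address and witness gates vanish there.

Assume $\|\nabla\Phi\|\le0.004$. We have
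$$\partial_s\Phi=C_3\Big(1-2\sum_kh_k'\psi_k\Big)+O(C_2).\tag{9}$$
For $s\le0$, this derivative is $-C_3$.

*Outer thirds of $I_t$.* Let $k$ be the varying index in (S2). Equation (9) forces $1/4\le\psi_k\le3/4$, so $k\ge0$. The term $-2C_3h_k\psi_k$ then has gradient of norm at least $C_3$ in its register. By (S4), the other terms contribute $O(C_2)$ there. This is a contradiction.

*Middle third of $I_t$, for $t\ge1$.* We prove two implications.

(i) If $\psi_t>0$, then $\psi_k=1$ for all $k\in\mathcal P_t$. The gate of $\mathrm{Back}_t$ equals one. If $\|z_k-u_{v_k}\|>0.1$, differentiate in that register away from $u_{v_k}$. For $\|z_k\|\le4$, the derivative is at least $0.05C_2-O(C_1)$. Otherwise it is at least $0.008$. Both are impossible.

(ii) If $\psi_{t-1}>0$, then $\psi_t=1$. The hint gate for $v_{t-1}$ equals one, and the others vanish. The same argument in $y^b$, with lower bound $0.1C_1-O(1)$, gives $\|y_t^b-\bar\theta^b_{t,v_{t-1}}\|\le0.1$ for both $b$. Only the planted witness gate is then nonzero, and $\mathrm{Wit}_t=V_{u_{v_t}}(z_t)$. If $\|z_t-u_{v_t}\|>0.1$, the derivative away from $u_{v_t}$ is at least $0.008$, because the terms containing $h_t$ and $\mathrm{Back}_t$ contribute nonnegatively.

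So either $\psi_k=1$ on all of $\mathcal P_t\cup\{t\}$, or $\psi_{t-1}=\psi_t=0$. By (S1) and (S3), the bracket in (9) equals $-1$ in the first case and is at least 1 in the second. Both are contradictions.

On the middle third of $I_0$, the term $V_{u_1}(z_0)$ forces $\psi_0=1$, and the bracket is again $-1$. Hence $s\ge s_T$. There $\partial_s\Phi=C_3$ unless $\psi_T>0$. ∎

**Proof of Lemma 3.** Write $\mathcal E=\mathcal E_U(Q_0)$. We have $\tau_gW_g(\nu_gB_g)\ge W_g(m_g)/2$. For $m_g\ge B_g$ this follows from concavity, and otherwise from the weight condition in Assumption 2. Thus $\mu\ge\mathcal E/4$.

Next, $\tau_g\nu_g\le m_g/B_g$. Either $\epsilon_g\ge\Lambda_g/2$, or $\epsilon n_g<\Lambda_g/2$ and hence $\Lambda_g=1$. In both cases,
$$(\tau_g\nu_g)^2\min(\epsilon_g,\epsilon_g^2)\le2\epsilon^2m_g^2/\Lambda_g .$$
Summing proves the second claim.

Finally, let $Z^2=\sum_gW_g(B_g)^2$ and $m_g'=B_gW_g(B_g)/(2Z)$. Since $\epsilon_g\le3\Lambda_g/2$ and $\Lambda_g\le Q_0$, the vector $m'$ is feasible in (1). Concavity gives $\mathcal E\ge Z/2$. The squared block weights sum to at most $\sum_gW_g(m_g)^2+Z^2\le5\mathcal E^2\le(12\mu)^2$. ∎

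**Proof of Lemma 4.** Let $\xi$ be standard Gaussian in dimension $k$, and suppose $\Pi$ is $(\varepsilon',\delta')$-DP under arbitrary changes of $\xi$. We first show that
$$A:=\mathbb E\|\mathbb E[\xi\mid\Pi]\|^2\le4\min(\varepsilon',\varepsilon'^2)+8k\sqrt{\delta'}.\tag{10}$$

Put $m=\mathbb E[\xi\mid\Pi]$ and $X=\langle m,\xi\rangle$. Let $P$ be the joint law of $(\xi,\Pi)$, and $P'$ the product of its marginals. Then $\mathbb E_PX=A$. Under $P'$, conditionally on $\Pi$, we have $X\sim N(0,\|m\|^2)$. Under both laws, $\|X\|_2\le\sqrt3\,k$.

If $\varepsilon'\le1$, privacy gives
$$|P-P'|\le2\varepsilon'P'+(P-e^{\varepsilon'}P')_++(P'-e^{\varepsilon'}P)_+,$$
where each of the last two measures has mass at most $\delta'$. Cauchy–Schwarz yields $A\le2\varepsilon'\sqrt A+4k\sqrt{\delta'}$, which implies (10).

If $\varepsilon'>1$, let $Y=X-\|m\|^2/2$, so that $\mathbb E_{P'}e^Y=1$. Integrate $Y\le\varepsilon'+e^{Y-\varepsilon'}$ against $\min(P,e^{\varepsilon'}P')$, and use $Y\le X$ on the remainder of $P$. This gives $A/2\le\varepsilon'+1+2k\sqrt{\delta'}$, which again implies (10).

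By group privacy, each block is $(\epsilon_g,\delta')$-DP with $\delta'=n\sqrt\delta$. The score for a collection of hint coordinates is
$$\sum_g\frac{\tau_g}\sigma\sum_{\text{blocks of }g}\mathbb E[\xi\mid\Pi],$$
with $\xi$ restricted to those coordinates. By Fact 2, the posterior martingale of subnetwork $g$ changes only when $g$ speaks. The summands for different $g$ are therefore orthogonal. Apply the triangle inequality within each subnetwork, followed by (10) and Lemma 3. Assumption 2 makes the $\delta'$ terms total at most one. This proves (a).

Every coordinate enters at most $n$ records or blocks, with coefficient at most one and independent noise of standard deviation at least $1/n$. The union of $K$ collections thus has $\mathcal J\le n^4(4n+8Kn^2\sqrt{\delta'})\le Kn^{-12}$. Since $\mathcal J$ is additive over coordinates, averaging over $K$-subsets proves (b). ∎

**Proof of Lemma 5.** Let $\mathsf W$ be the experiment in which only addresses and witnesses with index below $t$ are planted. Its transcript is independent of $v_T$, so its success probability is at most $1/K$.

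First plant addresses $k=t,\dots,T$ in order. Before step $k$, the parameters do not depend on $v_k$. Regard $\mathbf p$ as a function of the mask entry $r_{k,v_k}$, and let $\bar{\mathbf p}$ be its mean over that entry. Poincaré and Lemma 4(b) give $\mathbb E\|\mathbf p-\bar{\mathbf p}\|^2\le n^{-12}$.

Shift this entry by $\Gamma x^*_{k,v_k}$ on both sides. The Gaussian likelihood ratio has second moment at most $e^{3\Gamma^2}=n^3$. By Cauchy–Schwarz, the shifted vector has expected distance at most $n^{-4.5}$ from $\bar{\mathbf p}$. By (5), shifting only side $\mathsf A$ changes $\mathbf p$ by at most $3n^{-4.5}$ in expectation.

That one-sided shift is exactly the planting. As $T\le n^3$, the resulting experiment $\mathsf W'$ satisfies
$$\mathbb E\|\mathbf p_{\mathsf W'}-\mathbf p_{\mathsf W}\|\le3n^{-1.5}.$$

It remains to plant the later witnesses. Put $X=(\theta^{b_k}_{k,v_{k-1}})_{k>t}$ and $Y=(\eta^{b_k}_{k,v_k,q_k})_{k>t}$. The indices selecting these entries are unused in $\mathsf W$. With $\bar{\mathbf p}=\mathbb E_{X,Y}\mathbf p_{\mathsf W}$, Poincaré and Lemma 4(b) give $\mathbb E\|\mathbf p_{\mathsf W}-\bar{\mathbf p}\|^2\le2Tn^{-12}$. Hence
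$$\mathbb E\|\mathbf p_{\mathsf W'}(X;Y)-\bar{\mathbf p}\|\le4n^{-1.5}.$$
The same bound holds for $\mathbf p_{\mathsf W'}(Y;Y')$, where $Y'$ is an independent copy of $Y$. Applying (5),
$$\mathbb E\|\mathbf p_{\mathsf W'}(Y;Y)-\mathbf p_{\mathsf W'}(X;Y)\|\le12n^{-1.5}.$$
The input $(Y;Y)$ has the law obtained by planting all later witnesses. The success probability is therefore at most $1/K+15n^{-1.5}\le0.01$. ∎

**Proof of Lemma 6.** Let $P_0$ be the experiment in Lemma 5. Let $P^b$ be the fully planted experiment given $b_t=b$. Write $\theta^b=\theta^b_{t,v_{t-1}}$.

Let $\mathsf a_j$ be side $\mathsf A$'s factor in the probability of the first $j$ messages, given its parameters. Define
$$\mathcal L_j^b=\mathsf a_j\big/\mathbb E_{\theta^b}\mathsf a_j .$$
Let $j^*$ be the first time that $\max(\mathcal L^0_j,\mathcal L_j^1)>e^\kappa$, or the final time if this never happens. We claim that
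$$P^b(E)\ge P_0(E)-0.03\tag{11}$$
for every event $E$ determined by the addresses, the parameters of $\mathsf A$, and $\Pi_{\le j^*}$.

Fix $b$. Condition on all indices except $q_t$, and on all parameters except $\theta^b$ and $\eta=(\eta^b_{t,v_t,q})_q$. Under $P_0$, these two are independent standard Gaussians.

*Step 1: The transcript says little about $\eta$.* We show that
$$\mathcal H=\{P_0(\Pi\mid\eta)\le e^{n^5}P_0(\Pi)\}$$
has probability at least $1-10^{-5}$.

Let $x_i=\eta+\xi_i'/n$ be the copies held by the records of $\mathsf B$. They are independent given $\eta$. By privacy, additionally conditioning on one $x_i$ multiplies the probability of the observed transcript by more than $2e$ with probability at most $2\delta$. Thus $P_0(\Pi\mid x)\le e^{2n}P_0(\Pi\mid\eta)$, except with probability $2n\delta$.

Fix a transcript $\pi$. Put $f(x)=P_0(\pi\mid x)/P_0(\pi)$ and $\bar f(\eta)=\mathbb E[f\mid\eta]$. The set $U_k=\{e^k<\bar f\le e^{k+1}\}$ has Gaussian mass at most $e^{-k}$. The sample mean is sufficient for $\eta$, and its correlation $\rho$ with $\eta$ satisfies $1-\rho\ge1/(4n^3)$. Hypercontractivity, Jensen's inequality and $\mathbb Ef=1$ give
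$$\mathbb E\big[\mathbf 1_{U_k}\,f\,\mathbf 1\{f\le e^{k+1+2n}\}\big]\le\exp\frac{-k+\rho(k+1+2n)}{1+\rho}\le e^{n+1-k/(8n^3)}.$$
The left side bounds the posterior probability that $\eta\in U_k$ and $f\le e^{2n}\bar f$. Summing over $k\ge n^5$ proves the assertion about $\mathcal H$.

*Step 2: Proof of (11).* Let $\mathsf h_j$ be the average over $q$ of the posterior densities of $\eta_q$, relative to Gaussian measure, given $\Pi_{\le j}$. By Fact 2, $\mathsf h_j(\theta^b)$ is the likelihood ratio of $P^b$ to $P_0$ on $(\theta^b,\Pi_{\le j})$.

Define $\tilde{\mathsf h}_j\le\mathsf h_j$ in the same way from the posterior measures restricted to $\mathcal H$. Let $\mathsf g_j=P_0(\mathcal H\mid\Pi_{\le j})$, and let $P'$ be the product of the $P_0$-marginals of $\theta^b$ and $\Pi$. Under $P'$, the process $\tilde{\mathsf h}_j(\theta^b)-\mathsf g_j$ is a martingale.

At the final time, the law of $\eta$ given $\Pi$ and $\mathcal H$ has density at most $e^{n^5}/\mathsf g$. Superadditivity of relative entropy against a product measure, followed by Pinsker's inequality, gives
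$$\mathbb E_{P'}|\tilde{\mathsf h}(\theta^b)-\mathsf g|\le\sqrt{2(n^5+1)/K'} .$$

Let $j'$ be the first time that $\mathsf h_j(\theta^b)<0.98$. This can happen only at a message from $\mathsf B$, which leaves $\mathcal L^b_j$ unchanged. Thus $\mathcal L^b_{j'}\le e^\kappa$ on $\{j'\le j^*\}$. Note that $\mathcal L_j^b=dP_0/dP'$ on $(\theta^b,\Pi_{\le j})$.

At time $j'$, either $\mathsf g_{j'}<0.99$ or $\mathsf g_{j'}-\tilde{\mathsf h}_{j'}(\theta^b)>0.01$. Doob's inequality, with a change of measure in the second case, gives
$$P_0(j'\le j^*)\le10^{-3}+100e^\kappa\sqrt{2(n^5+1)/K'}\le0.01 .$$
Hence $P^b(E)\ge0.98\,(P_0(E)-0.01)$. Averaging over the conditioning proves (11).

*Step 3: The decoy is revealed.* Let $E^b=\{\mathcal L^b_{j^*}>e^\kappa\}$. Apply (11) to the event that neither $E^b$ occurs and the output is unsuccessful. Averaging over $b$ shows that this event has $P_0$-probability at most $0.58$. Lemma 5 then gives $P_0(E^0)+P_0(E^1)\ge0.41$.

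A second use of (11) shows that, in the fully planted experiment,
$$\Pr(E^{1-b_t})\ge0.41/2-0.03>1/6 .$$

Given the indices, decoy $t$ is independent of all other parameters, including those of $\mathsf B$. So $\mathcal L_j^{1-b_t}$ is the likelihood-ratio process for its joint law with the transcript, against their conditional product law. Under that product law, Ville's inequality bounds the probability of ever exceeding $e^\kappa$ by $e^{-\kappa}$. Fact 3 completes the proof. ∎

### E. Privacy Analysis

We prove Proposition 1. Query $t$ has Euclidean sensitivity at most $2c_gG_t$.

**Case 1: $\lambda_t=\Lambda$.** Add Gaussian noise of variance $32c_g^2G_t^2\Lambda/(\epsilon^2\rho_t)$ per coordinate. Sensitivity $s$ and variance $v$ give $s^2/(2v)$-zCDP. This parameter adds under adaptive composition, and $z$-zCDP implies $(z+2\sqrt{z\Lambda},\delta)$-DP [17]. Here $z\le\epsilon^2/(16\Lambda)$, which suffices.

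**Case 2: $\lambda_t=\lambda=\max(1,\epsilon n_g)$.** In round $t$, make an independent $\mathrm{Poisson}(\lambda\rho_t)$ number of probes. For the $k$th probe overall, draw $\xi\sim N(0,I_M)$ and compute
$$Y=\sum_ia_i'\|q_{t,i}\|\operatorname{sign}\langle\xi,q_{t,i}\rangle+\mathrm{Lap}(2c_gG_t/\varepsilon_k),\qquad\varepsilon_k=\frac{\epsilon\lambda}{(\lambda+k-1)(\lambda+k)} .$$
Report $\sqrt{\pi/2}\,(\lambda\rho_t)^{-1}\sum Y\xi$, summed over the round's probes.

Since $\sum_k\varepsilon_k=\epsilon$, the mechanism is $\epsilon$-DP. It is unbiased because $\mathbb E[\xi\operatorname{sign}\langle\xi,q\rangle]=\sqrt{2/\pi}\,q/\|q\|$.

The sampling variance is at most $CM(n_gc_gG_t)^2/(\lambda\rho_t)$, and $n_g\le\lambda/\epsilon$. For the Laplace part, the Poisson size-bias identity gives
$$\mathbb E\sum_{k\text{ in round }t}\varepsilon_k^{-2}\le\frac{\lambda\rho_t\,\mathbb E\big(\lambda+1+\mathrm{Poisson}(\lambda)\big)^4}{\epsilon^2\lambda^2}\le\frac{C\lambda^3\rho_t}{\epsilon^2}.$$
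Both contributions to the mean squared error are at most $CM\lambda c_g^2G_t^2/(\epsilon^2\rho_t)$.

**Case 3: $\lambda_t=M/\rho_t$.** Add Laplace noise of scale $2c_gG_t\sqrt M/(\epsilon\rho_t)$ per coordinate. Round $t$ is $\epsilon\rho_t$-DP and has mean squared error $8M^2c_g^2G_t^2/(\epsilon\rho_t)^2$.

Each record is accessed only by its own subnetwork's mechanism. All other messages are post-processing with respect to that record, so the full transcript is $(\epsilon,\delta)$-DP. ∎
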